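\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\myproof}{\noindent {\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\diamond$}\medskip}
\newcommand{\PRECEDENCE}{\mbox{\sc Precedence}}
\newcommand{\INTER}{\mbox{\sc Interleaved}}
\newcommand{\val}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Breaking Wreath Value Symmetry using Interleaved Precedence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how compactly wreath value symmetry can be broken when we are
free to choose which assignment to keep from each symmetry class.
Consider $m$ interchangeable blocks, each of $p$ interchangeable
values, where $p\geq 3$ is fixed. We give a constraint that breaks all
this symmetry and encodes into a sequence of ternary constraints with
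$2^{O(m^{1-1/(p-1)})}$ states. Value precedence and all other lex
leader constraints need $2^{\Omega(m)}$ states. We then prove that
every constraint keeping one assignment from each class needs
$2^{\Omega(m^{1-1/(p-1)}/\log m)}$ states, so the power of $m$ is
optimal. These lower bounds apply once the number of variables reaches
a suitable multiple of $m\log m$. They use no complexity assumption,
and they also hold for the size of decomposable circuits (DNNF).
Finally, we extend the results to nested blocks of fixed size.
\end{abstract}

\section{INTRODUCTION}

Interchangeable values often come in layers. A factory may have several
identical production lines, each with several identical machines. A
conference may have equivalent days, each with equivalent rooms. We can
then permute the $m$ blocks (lines or days), and independently permute
the $p$ values inside each block (machines or rooms). This is called
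wreath value interchangeability \cite{hfpa,svh}. To avoid searching
through copies of the same assignment, we post a constraint that keeps
one assignment from each symmetry class.

The usual choice is value precedence, which makes symmetric values
appear for the first time in a fixed order \cite{lawlee}. Walsh showed
that value precedence can be propagated by a sequence of ternary
constraints that pass a state from each variable to the next
\cite{walsh06}. He also extended value precedence to partial and to
wreath value interchangeability. The cost of such an encoding is
governed by its number of states.

Precedence is, however, only one way to choose the surviving
assignments. How many states do we need if we may choose them in any
way at all? We answer this question for wreath value
interchangeability, up to a logarithmic factor in the exponent. For
fixed $p\geq3$ and sufficiently many variables, the least number of
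states lies between
$$2^{\Omega(m^{1-1/(p-1)}/\log m)}
\quad\mbox{and}\quad 2^{O(m^{1-1/(p-1)})}.$$
Precedence needs $2^{\Omega(m)}$ states. With three rooms a day, for
example, a different choice of assignments reduces the exponent from
$m$ to $\sqrt m$, and no choice reduces it to a smaller power of $m$.

The saving comes from how the blocks are numbered. Precedence sorts the
blocks by when they use their first value. They then use their later
values in an arbitrary order, which is expensive to remember. We
instead number the blocks with a $k$-d tree, so that each of the $p-1$
relevant orders is partly sorted.

\section{BACKGROUND}

We have variables $X_1,\ldots,X_n$ whose domains are subsets of a set
$V$ of $d$ values. A constraint is a set $R\subseteq V^n$ of allowed
assignments. It is \emph{generalized arc consistent} (GAC) iff each
value in each domain extends to an allowed assignment within the
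domains.

A group $G$ of permutations of $V$ acts on all entries of an assignment
at once. Its orbits on $V^n$ are the \emph{symmetry classes}. A
constraint is \emph{sound} iff it allows at least one assignment from
each symmetry class. It can then be posted on any problem with these
symmetries. Its \emph{redundancy} is the largest number of assignments
that it allows from one symmetry class. It is \emph{exact} iff it is
sound and has redundancy 1. For instance, a \emph{lex leader}
constraint keeps the lexicographically least member of each symmetry
class, for some fixed orderings of the variables and values
\cite{clgr}.

Two values are \emph{interchangeable} iff $G$ contains the permutation
that swaps them and fixes all other values. This partitions $V$ into
\emph{interchangeability classes}. The group $G$ permutes these
classes, and contains every permutation that preserves each of them.

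A \emph{chain encoding} of $R$ consists of new variables
$Y_1,\ldots,Y_{n+1}$ and ternary constraints $C_i(X_i,Y_i,Y_{i+1})$
whose solutions project onto $R$. We call the values of the $Y_i$
\emph{states}. The \emph{width} $w$ is the largest domain size of a
$Y_i$. The $C_i$ may differ from each other and need not be functional.
Since a chain is Berge-acyclic, GAC on the $C_i$ gives GAC on $R$
\cite{walsh06}.

We prove lower bounds for a wider class of encodings. A
\emph{decomposable circuit} is a directed acyclic graph of gates. Each
gate has a non-empty scope of variables and computes a set of
assignments to that scope. A leaf computes a single assignment $X_i=v$.
A union gate takes the union of inputs that have the same scope. A
product gate takes the Cartesian product of two inputs that have
disjoint scopes. The \emph{size} is the number of gates. These circuits
are the finite domain form of smooth DNNF \cite{dm}. They simulate
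decision diagrams and Berge-acyclic networks of table constraints with
polynomial overhead. In particular, a chain of width $w$ gives a
circuit of size $O(ndw^2)$. Fixing variables or deleting values does
not increase the size of a circuit.

\section{WREATH VALUE PRECEDENCE}

With wreath value interchangeability, the values are pairs $\val jk$
with $0\leq j<m$ and $1\leq k\leq p$. We call $j$ the \emph{block}. The
group has $m!\,(p!)^m$ elements. Walsh's wreath \PRECEDENCE\ constraint
holds iff block $j+1$ is used only after block $j$ has been used, and
$\val j{k+1}$ is used only after $\val jk$ has been used. It is the lex
leader constraint for the natural orderings.

A chain encoding is proposed in \cite{walsh06} whose state is the
greatest pair used so far, with a stated running time of $O(ndmp)$. For
$p\geq3$, this state holds too little information. To decide whether
$\val j3$ is allowed, we must know whether $\val j2$ has occurred, and
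we may need to know this for any earlier block $j$. A correct encoding
keeps a counter for every block and has width at most $p^m$. In fact,
Walsh's later reduction for interchangeable pairs \cite{walsh07} adapts
to this constraint. Recall that the Exponential Time Hypothesis (ETH)
implies that 3-SAT on $\nu$ variables cannot be solved in $2^{o(\nu)}$
time \cite{ip}.

\begin{theorem}\label{eth}
For fixed $p\geq3$, enforcing GAC on wreath \PRECEDENCE\ is NP-hard.
Assuming ETH, it cannot be done in $2^{o(m)}n^{O(1)}$ time.
\end{theorem}
\myproof
Given a 3-SAT problem on $\nu$ variables, take $m=2\nu$ blocks, one for
each literal. Fix the first $m$ variables to
$\val01,\ldots,\val{m-1}1$. For each Boolean variable, add a variable
with domain $\{\val j2,\val{j'}2\}$, where $j$ and $j'$ are its two
literals. Then, for each clause, add a variable whose domain consists
of the values $\val j3$ for the literals $j$ in the clause. Such a
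variable can take $\val j3$ iff $\val j2$ was chosen earlier. The
constraint thus has a support iff the formula is satisfiable.
\myqed

Theorem~\ref{lex} below gives an unconditional version of this result
for encodings. The case $p=2$ is easy, as it is enough to count the
blocks used so far.

\section{INTERLEAVED PRECEDENCE}

Let $p\geq3$ and $r=p-1$. Given an assignment, the \emph{rank} $\rho_j$
of block $j$ is the number of different values used from that block,
capped at $r$. For $j\neq j'$, let $\beta(j,j')$ be the position of the
highest bit in which the binary expansions of $j$ and $j'$ differ. The
lowest bit has position 0. For $1\leq a\leq\rho$, we write
$$j\prec_{\rho,a}j' \quad\mbox{iff}\quad
j<j' \mbox{ and } \beta(j,j')\equiv a-1 \pmod{\rho}.$$
We propose the global constraint:
$$\INTER(m,p,[X_1,\ldots,X_n])$$
This holds iff the following three conditions are met.
\begin{enumerate}
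\item[(1)] Each value $\val j{k+1}$ is used only after $\val jk$ has
been used.
\item[(2)] $\rho_0\geq\rho_1\geq\cdots\geq\rho_{m-1}$.
\item[(3)] If $\rho_j=\rho_{j'}=\rho$ and $j\prec_{\rho,a}j'$, then the
first use of $\val ja$ comes before the first use of $\val{j'}a$.
\end{enumerate}
For example, suppose $m=4$, $p=3$ and every block has rank 2. Then
blocks 0 and 1 are the two that are quickest to use a \emph{second}
value. Within each of the pairs $\{0,1\}$ and $\{2,3\}$, the blocks are
ordered by when they use their \emph{first} value. In general, a block
of rank $\rho$ is a point whose $\rho$ coordinates are times of first
use. Condition (3) arranges these points as the leaves of a $k$-d tree
\cite{bentley}.

\begin{theorem}\label{exact}
\INTER\ is exact for wreath value interchangeability.
\end{theorem}
\myproof
Take any assignment. Condition (1) determines how the used values
within each block must be renamed, so it remains to number the blocks.
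After this renaming, a block of rank $\rho$ first uses its values
$1,\ldots,\rho$ at some positions $t_1,\ldots,t_\rho$. These positions
do not depend on the number given to the block, and no two blocks share
a position. Condition (2) determines the set of numbers given to the
blocks of each rank. The order of the blocks of rank 0 has no effect on
the assignment.

Let $\rho\geq1$. We claim that, for any set $J$ of numbers and any
$|J|$ blocks of rank $\rho$, exactly one numbering of these blocks by
$J$ satisfies (3). This is clear if $|J|\leq1$. Otherwise, let $\beta$
be the highest bit position in which two members of $J$ differ. This
bit splits $J$ into non-empty sets $J_0$ and $J_1$, with all of $J_0$
below all of $J_1$. Let $a=1+(\beta\bmod\rho)$. The conditions on pairs
in $J_0\times J_1$ say precisely that $J_0$ goes to the $|J_0|$ blocks
with the smallest $t_a$. Every other condition concerns a pair inside
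$J_0$ or inside $J_1$. The claim follows by induction.
\myqed

To encode the constraint, we track which blocks have reached their
$a$th value. Given a set $I$ of block numbers, call $B\subseteq I$
\emph{$(\rho,a)$-closed in $I$} iff $j\in I$, $j'\in B$ and
$j\prec_{\rho,a}j'$ together imply $j\in B$. There are few such sets.
The calculation is the one that bounds the number of cells of a $k$-d
tree met by an axis-parallel hyperplane \cite{leewong}.

\begin{lemma}\label{closed}
Let $r\geq2$, $1\leq a\leq\rho\leq r$ and
$I\subseteq\{0,\ldots,m-1\}$. At most $2^{12m^{1-1/r}}$ sets are
$(\rho,a)$-closed in $I$.
\end{lemma}
\myproof
Let $2^{g_k}$ be the largest number of closed sets in $I\cap J$, over
all intervals $J=[i2^k,(i+1)2^k)$. Then $g_0\leq1$. For $k\geq1$, a
closed set in $I\cap J$ restricts to a closed set in each half of $J$.
Hence $g_k\leq2g_{k-1}$. We call this a doubling step. If
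$k\equiv a\pmod\rho$, we can do better. A closed set must then either
miss the upper half or contain every member of $I$ in the lower half.
Hence $g_k\leq g_{k-1}+1$. We call this an increment.

We need to bound $g_h$ for $h=\lceil\log_2m\rceil$. If $\rho=1$, every
step is an increment, and $g_h\leq h+1\leq12\sqrt m$. If $\rho\geq2$,
no two increments are consecutive. Let $D$ be the number of doubling
steps so far. By induction, $g_k\leq3\cdot2^D-2$ at the start and after
a doubling step, and $g_k\leq3\cdot2^D-1$ after an increment. At the
end, $D\leq h-\lfloor h/\rho\rfloor\leq h(1-1/r)+1$. As $2^h<2m$, we
get $g_h\leq12m^{1-1/r}$.
\myqed

\begin{theorem}\label{upper}
For $p\geq3$ and $r=p-1$, \INTER\ has a chain encoding of width at most
$(m+1)^r\,2^{12r^2m^{1-1/r}}$. For fixed $p$, we can enforce GAC on it
in $n\,2^{O(m^{1-1/(p-1)})}$ time.
\end{theorem}
\myproof
A state is a pair of vectors $(\rho_j)$ and $(h_j)$ in
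$\{0,\ldots,r\}^m$. The first gives the final ranks of the blocks, and
the second their ranks so far. We require that $(\rho_j)$ is
non-increasing and that $h_j\leq\rho_j$. Writing
$I_\rho=\{j\mid\rho_j=\rho\}$, we also require that
$\{j\in I_\rho\mid h_j\geq a\}$ is $(\rho,a)$-closed in $I_\rho$ for
all $1\leq a\leq\rho\leq r$. There are at most $(m+1)^r$ choices for
$(\rho_j)$. The closed sets determine $(h_j)$, so Lemma~\ref{closed}
gives the bound on the width.

The domain of $Y_1$ consists of the states with every $h_j=0$. That of
$Y_{n+1}$ consists of the states with every $h_j=\rho_j$. Suppose
$X_i=\val jk$, and let $h_j$ refer to $Y_i$. The ternary constraint
holds in just two cases:
\begin{itemize}
\item $k\leq h_j$ or $h_j=r$, and $Y_{i+1}=Y_i$;
\item $k=h_j+1\leq r$, and $Y_{i+1}$ is a state that differs from $Y_i$
only in that $h_j$ is one larger.
\end{itemize}
These rules enforce (1), and make $h_j$ the rank of block $j$ so far.
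The domain of $Y_{n+1}$ then makes $(\rho_j)$ the true vector of ranks,
which enforces (2). Given (1) and (2), the sets
$\{j\in I_\rho\mid h_j\geq a\}$ are closed at every step iff (3) holds.
The chain thus encodes \INTER.

The recursion in Lemma~\ref{closed} lists the states, so we can build
the table of the ternary constraint within the stated time. As
$Y_{i+1}$ is a function of $X_i$ and $Y_i$, the table has at most $dw$
tuples. A forward and a backward pass enforce GAC in $O(ndw)$ time.
\myqed

\section{ARBITRARY REPRESENTATIVES}

We now prove a lower bound that holds however the surviving assignments
are chosen. It applies to any group in which each value is
interchangeable with some other value. It also applies to constraints
that break only part of the symmetry.

\begin{theorem}\label{general}
There are absolute constants $C,\varepsilon>0$ with the following
property. Let $G$ act on $d$ values with $s$ interchangeability
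classes, each of size at least 2. Let $b=d-s$, $\gamma=|G|^{1/b}$ and
$n\geq Cd\ln\gamma$. If a sound constraint on $n$ variables has
redundancy $L$ and a decomposable circuit of size $K$, then
$$\max(K,L)\;\geq\;2^{\varepsilon b/(\gamma\ln\gamma)}.$$
If it has a chain encoding of width $w$, the same holds with $Cd^3w^2$
in place of $K$.
\end{theorem}

The idea is to cut the encoding into short pieces that can be filled in
independently. To break symmetry, the pieces must either force many
values to occur in prescribed places, or each break the same symmetries
separately. Both options discard too many assignments for the
constraint to be sound.

\subsection*{RECTANGLES}

A \emph{rectangle} in $V^N$ is a product $A_1\times\cdots\times A_t$,
where the $N$ variables are partitioned into $t$ parts and $A_i$ is a
set of assignments to the $i$th part. The \emph{density} of a subset of
$V^N$ is its size divided by $d^N$. The next lemma is a version with
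many parts of the standard rectangle cover for DNNF \cite{bcms}.

\begin{lemma}\label{cover}
Let $R\subseteq V^N$ have a decomposable circuit of size $K$. Let
$\ell\geq1$ and $t\geq2N/\ell+1$. Then $R$ is a union of at most $K^t$
rectangles, each with at most $t$ parts and at most $\ell$ variables in
any part.
\end{lemma}
\myproof
Each member of $R$ has a derivation. This is a tree with $N$ leaves
that starts at the output gate, and follows one input of each union and
both inputs of each product. While more than $\ell$ of these leaves
remain, take a lowest node with more than $\ell/2$ remaining leaves in
its subtree, and cut off this subtree. A node has at most two children,
so each cut removes at most $\ell$ leaves. There are at most $2N/\ell$
cuts. Record the list of gates at which they are made. There are at
most $K^t$ such lists.

The scopes of the recorded gates are distinct, and are nested in the
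same way as the corresponding nodes. The list therefore determines the
variables in each piece, and the gates at which the pieces attach to
each other. Hence we can choose each piece from a different derivation
with the same list, and still obtain a derivation. The assignments
obtained in this way form a rectangle contained in $R$, and these
rectangles cover $R$.
\myqed

\subsection*{AVOIDING VALUES}

We will need a member of a rectangle that leaves many values unused.
For this we use the following form of the minimum fragment argument of
Park and Pham \cite{parkpham}. An \emph{outcome} of a random set is a
set that it equals with positive probability.

\begin{lemma}\label{fragment}
Let $S$ be a random subset of $V$ with $|S|\leq\ell$, and suppose that
$\Pr[T\subseteq S]\leq M\alpha^{|T|}$ for all $T\subseteq V$. Let $W$
be an independent, uniformly random subset of $V$, and let
$\lambda>\alpha>0$. Then there is a set $S'\subseteq S$, determined by
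$S$ and $W$, such that $W\cup S'$ contains an outcome of $S$ and
$$\E|S'|\leq\frac{\ln M+\lambda\ell}{\ln(\lambda/\alpha)}.$$
\end{lemma}
\myproof
Let $U(W)$ consist of the inclusion-minimal sets of the form
$S_0\setminus W$, where $S_0$ is an outcome of $S$. Take $S'$ to be a
member of $U(W)$ contained in $S\setminus W$. Then
$$\E\,(\lambda/\alpha)^{|S'|}\leq
M\,2^{-d}\sum_W\sum_{T\in U(W)}\lambda^{|T|}.$$
A pair $(W,T)$ in this sum is determined by $T$ and $Q=W\cup T$. For
each $Q$ that contains an outcome, fix one such outcome $S_Q$. Since
$S_Q\setminus W\subseteq T$, minimality gives $S_Q\setminus W=T$, and
so $T\subseteq S_Q$. The double sum is thus at most
$2^d(1+\lambda)^\ell\leq2^de^{\lambda\ell}$. Jensen's inequality
completes the proof.
\myqed

\subsection*{DENSITY OF RECTANGLES}

The next lemma is the main step. In it, $V$ is partitioned into
classes, some of which may be singletons. We write $b$ for $d$ minus
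the number of classes, and $\Sigma$ for the group of permutations that
preserve each class.

\begin{lemma}\label{density}
There are absolute constants $\theta_0>0$ and $c\geq1$ with the
following property. Let $0<\theta\leq\theta_0$,
$\Lambda=\ln(1/\theta)$, $N=\lceil300d\Lambda\rceil$ and $b\geq d/3$.
Suppose a rectangle in $V^N$ has $t\leq b/\Lambda$ parts, each with at
most $\theta d$ variables. Suppose it has at most $L$ members in any
orbit of $\Sigma$, where $L^t\leq2^b$. Then its density is at most
$(c\theta)^b$.
\end{lemma}
\myproof
Let $\kappa=2^{12}$ and $c=\kappa e^{128}$. Choose $\theta_0$ so that
$\kappa\theta\leq1$ and $2000\sqrt\theta\,\Lambda\leq1$ whenever
$\theta\leq\theta_0$. Let the rectangle be
$A_1\times\cdots\times A_t$, with $\ell_i$ variables in part $i$. We
may assume that it is not empty.

\emph{Step 1: removing frequent values.}
For $Z\subseteq V$, let $A_i(Z)$ be the set of members of $A_i$ that
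use every value in $Z$. By choosing a position for each value in $Z$,
we see that
\begin{equation}\label{count}
|A_i(Z)|\leq\ell_i^{|Z|}d^{\ell_i-|Z|}\leq\theta^{|Z|}d^{\ell_i}.
\tag{$*$}
\end{equation}
Choose $Z_i$ to maximize $\kappa^{|Z_i|}|A_i(Z_i)|$, and let
$z_i=|Z_i|$. Define $\mu_i\in(0,1]$ by
$|A_i(Z_i)|=\mu_i\theta^{z_i}d^{\ell_i}$. Let $z=\sum_iz_i$,
$\mu=\prod_i\mu_i$ and $u=b-z$. Comparing $Z_i$ with the empty set
gives $|A_i|\leq\kappa^{z_i}|A_i(Z_i)|$. The density of the rectangle
is therefore at most $(\kappa\theta)^z\mu$.

If $u\leq128b/\Lambda$, this is at most
$(\kappa\theta)^b\theta^{-128b/\Lambda}=(c\theta)^b$. If $u>0$ and
$\mu\leq\theta^u$, it is at most $(\kappa\theta)^b$. We may thus
suppose that
$$u>128b/\Lambda \quad\mbox{and}\quad \mu>\theta^u,$$
and derive a contradiction.

\emph{Step 2: confining the other values to a random set.}
Take a uniformly random member of $A_i(Z_i)$, and let $S_i$ be the set
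of values outside $Z_i$ that it uses. The choice of $Z_i$ and
\eqref{count} give, for all $T\subseteq V$,
$$\Pr[T\subseteq S_i]\leq\kappa^{-|T|}
\quad\mbox{and}\quad
\Pr[T\subseteq S_i]\leq\theta^{|T|}/\mu_i.$$
Let $W$ and $W'$ be independent, uniformly random subsets of $V$. We
use the same two sets for every part. Apply Lemma~\ref{fragment} to
$S_i$ and $W$ with $M=1/\mu_i$, $\alpha=\theta$ and
$\lambda=\sqrt\theta$. As $N\leq301d\Lambda$ and $d\leq3b$, the
resulting sets $S_i'$ satisfy
$$\sum_i\E|S_i'|\leq\frac2\Lambda
\left(\ln\frac1\mu+\sqrt\theta\,N\right)
\leq2u+1806\sqrt\theta\,b\leq2u+\frac b\Lambda\leq3u.$$

Now fix $W$, and let $\sigma_i$ be the expected size of $S_i'$ given
$W$. Condition $S_i'$ on having size at most $2\sigma_i$. By Markov's
inequality, this event has probability at least $1/2$. Since
$S_i'\subseteq S_i$ and $S_i$ is independent of $W$, the conditioned
set contains any given $T$ with probability at most $2\kappa^{-|T|}$.
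Apply Lemma~\ref{fragment} to the conditioned set and $W'$, with $M=2$,
$\alpha=1/\kappa$ and $\lambda=e/\kappa$. This gives a set $S_i''$ of
expected size at most $\ln2+2e\sigma_i/\kappa$. Moreover, some member
of $A_i$ uses only values in $Z_i\cup W\cup W'\cup S_i''$. Averaging
over $W$, and using $t\leq b/\Lambda<u/128$, we get
$$\sum_i\E|S_i''|\leq t+6eu/\kappa\leq u/64.$$

\emph{Step 3: finding unused pairs.}
Let $Z=\bigcup_iZ_i$. Within each class, pair up the values outside
$Z$, leaving at most one over. This gives at least
$(b-|Z|)/2\geq u/2$ disjoint pairs. Each pair misses $W\cup W'$ with
probability $1/16$, and each value in a set $S_i''$ meets at most one
pair. The expected number of pairs that miss $W$, $W'$ and every
$S_i''$ is thus at least $u/32-u/64$. Hence some member $y$ of the
rectangle uses no value from $q\geq u/64$ of the pairs.

\emph{Step 4: counting orbits in each part.}
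Let $\Gamma\leq\Sigma$ be the group of order $2^q$ generated by
swapping these $q$ pairs. It fixes $y$ and every value in $Z$. If we
replace part $i$ of $y$ by members of $A_i$ from one orbit of $\Gamma$,
we obtain members of the rectangle from one orbit of $\Gamma$. So $A_i$
has at most $L$ members in each such orbit.

For $k\leq d/2$, Burnside's lemma shows that the number of orbits of
$\Gamma$ on $V^k$ is
$$2^{-q}\sum_{j=0}^q\binom qj(d-2j)^k
\leq d^k\left(\frac{1+e^{-2k/d}}2\right)^q
\leq d^ke^{-qk/(2d)}.$$
Here we used $(1+e^{-x})/2\leq1-x/4\leq e^{-x/4}$ for $0\leq x\leq1$.
To count $A_i(Z_i)$, choose a position for each value in $Z_i$, and
then the orbit of the other $k=\ell_i-z_i$ entries. Each choice
accounts for at most $L$ members. It follows that
$\mu_i\leq Le^{-q(\ell_i-z_i)/(2d)}$. Since $z<b\leq d$, we have
$N-z\geq256d\Lambda$. Multiplying over the parts gives
$$\mu\leq L^te^{-q(N-z)/(2d)}\leq2^b\theta^{2u}\leq\theta^u,$$
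where the last step uses $\theta^u<e^{-128b}$. This is the required
contradiction.
\myqed

\noindent{\bf Proof of Theorem~\ref{general}:\ \ }
We have $b\geq d/2$ and $2^b\leq|G|\leq d^d$, so
$2\leq\gamma\leq d^2$. Let
$$\theta=\frac{\min(\theta_0,1/(4c))}\gamma,\quad
\Lambda=\ln\frac1\theta,\quad
N=\lceil300d\Lambda\rceil,\quad
t=\frac{603\Lambda}\theta.$$
Then $\Lambda=O(\ln\gamma)$ and $t=O(\gamma\ln\gamma)$. For $C$ large
enough, $n>N$.

We first reduce to $N$ variables. There are $d^{N+1}$ assignments whose
last $n-N$ entries are all equal, and they form a union of symmetry
classes. A sound constraint allows at least $d^{N+1}/|G|$ of them.
Hence we can fix the last $n-N$ variables to some value $v$ and be left
with a set $R'\subseteq V^N$ of density at least $1/|G|=\gamma^{-b}$.
Let $K'$ be the least size of a decomposable circuit for $R'$. Then
$K'\leq K$. If we started from a chain, then $K'=O(Ndw^2)=O(d^3w^2)$.
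It is thus enough to bound $\max(K',L)$. Note that $K'\geq N\geq d$, as
each variable needs a leaf.

Suppose $t>(b-1)/\Lambda$. Then
$b/(\gamma\ln\gamma)=O(\ln\gamma)=O(\ln d)$, and the theorem follows
from $K'\geq d$ when $\varepsilon$ is small enough.

Suppose instead that $t\leq(b-1)/\Lambda$. This implies
$\theta d\geq1$, $b-1\geq d/3$ and $\gamma\leq b-1$. Move $v$ into a
class of its own, which replaces $b$ by $b-1$. Every permutation that
preserves the new classes lies in $G$ and fixes $v$. So $R'$ has at
most $L$ members in each orbit of this group. By Lemma~\ref{cover} with
$\ell=\theta d$, the set $R'$ is a union of at most $(K')^t$
rectangles, each with at most $t$ parts. If $L^t\leq2^{b-1}$, then
Lemma~\ref{density} shows that each has density at most
$(c\theta)^{b-1}\leq(4\gamma)^{-(b-1)}$. In that case,
$$(K')^t\geq\gamma^{-b}(4\gamma)^{b-1}=4^{b-1}/\gamma\geq2^{b-1}.$$
Whether or not $L^t\leq2^{b-1}$, we conclude that
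$\max(K',L)\geq2^{(b-1)/t}$. As $t=O(\gamma\ln\gamma)$, the theorem
follows.
\myqed

\section{PARTIAL AND WREATH INTERCHANGEABILITY}

Our first application shows that the power of $m$ achieved by \INTER\
cannot be improved. From here on, constants may depend on $p$, and the
bounds are asymptotic in $m$.

\begin{theorem}\label{wreath}
For fixed $p\geq3$, there is a constant $C_p$ such that the following
holds when $n\geq C_p\,m\log m$. Every chain encoding of an exact
constraint for wreath value interchangeability has width
$$2^{\Omega(m^{1-1/(p-1)}/\log m)}.$$
The same bound holds for the size of a decomposable circuit. For a
constraint that is only sound, it holds for the larger of the
redundancy and the width (or size).
\end{theorem}
\myproof
The interchangeability classes are the blocks, so $d=mp$ and
$b=m(p-1)$. Since $|G|=m!\,(p!)^m\leq m^mp^{(p-1)m}$, we have
$\gamma\leq p\,m^{1/(p-1)}$. Now apply Theorem~\ref{general}. For
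chains, the factor $Cd^3$ is polynomial in $m$ and is absorbed.
\myqed

In particular, a sound chain encoding of width polynomial in $m$ must
leave a superpolynomial number of copies of some assignment.

The saving made by \INTER\ depends on being able to permute the blocks.
Without this freedom, we have partial interchangeability, and the
exponential width of the encoding in \cite{walsh06} cannot be avoided.
A lex leader constraint can use up this freedom on its first $m$
variables.

\begin{theorem}\label{lex}
Fix $p$, and let $n$ be at least a sufficiently large multiple of $m$.
The following need chain encodings of width $2^{\Omega(m)}$ and
decomposable circuits of size $2^{\Omega(m)}$:
\begin{enumerate}
\item[(a)] every exact constraint for partial interchangeability with
$m$ classes of $p\geq2$ values;
\item[(b)] every lex leader constraint for wreath value
interchangeability with $p\geq3$, including wreath \PRECEDENCE.
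\end{enumerate}
\end{theorem}
\myproof
For (a), apply Theorem~\ref{general} with $b=m(p-1)$ and
$\gamma\leq p$. For (b), consider the first $m$ variables in the
lexicographical comparison. The assignments to them that use all $m$
blocks form one symmetry class. Fix these variables to its least member
$y$. An extension of $y$ is a lex leader iff its remaining entries are
least under the stabilizer of $y$. This stabilizer fixes one value in
each block and freely permutes the other $p-1$. Delete the values of
$y$ from the remaining domains. What is left is an exact constraint for
$m$ classes of $p-1\geq2$ values, to which (a) applies.
\myqed

\section{NESTED BLOCKS}

A block may have structure of its own. For example, each day might
offer several large rooms and several small rooms, or several
equivalent buildings with equivalent rooms in each. Let $H$ be the
symmetry group of the $p$ values in one block. The full group
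$H\wr S_m$ permutes the $m$ blocks and applies a separate element of
$H$ in each. Both of our bounds extend to this setting.

\begin{theorem}\label{nested}
Fix a group $H$ on $p$ values with $s$ interchangeability classes, each
of size at least 2, and suppose $r=p-s\geq2$. For every $n$, the group
$H\wr S_m$ has an exact constraint with a chain encoding of width
$2^{O(m^{1-1/r})}$. When $n$ is at least a sufficiently large multiple
of $m\log m$, every exact constraint needs chain width and decomposable
circuit size $2^{\Omega(m^{1-1/r}/\log m)}$.
\end{theorem}
\myproof
The lower bound is Theorem~\ref{general} with $b=rm$ and
$\gamma=O(m^{1/r})$.

For the upper bound, read the values used in one block from left to
right. Call an occurrence \emph{new} iff its value is moved by some
element of $H$ that fixes all earlier values used in the block. The
first occurrence is always new, since no value is fixed by all of $H$.
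The \emph{type} of the block is its sequence of new values, and its
rank is the length of the type. An element of $H$ that fixes all but
one value of an interchangeability class maps that class to itself, and
so fixes the last value too. The rank is therefore at most $r$.

Choose one type from each orbit of $H$ on types, and order the chosen
types. We change the three conditions of \INTER\ as follows. Condition
(1) now says that every block has a chosen type. Condition (2) sorts
the blocks by type. Condition (3) applies to blocks of the same type,
and compares the positions of their $a$th new occurrences. An element
of $H$ that fixes each value in the type of a block fixes every value
used in that block. So (1) again determines how the used values are
renamed, and the proof of Theorem~\ref{exact} shows that the constraint
is exact.

A state holds the sorted vector of types and, for each block $j$, the
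number $h_j$ of new occurrences so far. We impose the closure
conditions of Theorem~\ref{upper} among the blocks of each type. In
block $j$, a value leaves the state unchanged if it is fixed by the
stabilizer of the first $h_j$ values of the type. The next value of the
type increases $h_j$ by one. All other values are forbidden. We start
with every $h_j=0$, and finish with every $h_j$ equal to the rank of
block $j$. There are $O(1)$ types, and so $m^{O(1)}$ sorted vectors of
types. Lemma~\ref{closed} bounds the number of states for each vector
by $2^{O(m^{1-1/r})}$.
\myqed

For example, suppose values are triples, with $m$ days, $k$ buildings a
day and $l\geq2$ rooms in each building. For fixed $k\geq2$ and $l$,
the theorem applies with $r=k(l-1)$.

\section{RELATED WORK}

Value precedence constraints are due to Law and Lee \cite{lawlee}.
Walsh gave their chain encodings and defined wreath \PRECEDENCE\
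\cite{walsh06}. He later proved that pruning all values from a lex
leader constraint is NP-hard even for interchangeable pairs
\cite{walsh07}. Theorem~\ref{eth} is a small adaptation of that proof.
Bessiere {\it et al.} showed that this pruning is fixed-parameter
tractable in the number of symmetries \cite{fpt}. These results all
concern the lexicographical choice of representatives.

Van Hentenryck {\it et al.} \cite{hfpa} and Roney-Dougal {\it et al.}
\cite{getree} remove value symmetry by modifying the search procedure.
Flener, Pearson and Sellmann gave a linear number of static constraints
for problems with wreath symmetry and both variable and value
symmetries \cite{fps}. Such methods eliminate symmetric solutions
efficiently. They do not conflict with our lower bounds, which concern
encodings whose structure guarantees GAC on the whole symmetry breaking
constraint.

Narodytska and Walsh considered orderings other than the
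lexicographical one \cite{nw}. They showed that, for each ordering in a
broad class, there is some group for which checking minimality is
NP-hard. Anders, Brenner and Rattan allowed arbitrary representatives
\cite{abr}. They proved that efficient and complete breaking of row and
column symmetry would put graph isomorphism in coNP. They also gave
small circuits that check symmetry breaking constraints for certain
wreath products acting on variables. In our setting, checking an
assignment is easy and the cost lies in propagation.

Several of our tools come from other areas. Bentley introduced $k$-d
trees \cite{bentley}, and Lee and Wong analysed their worst case
\cite{leewong}. Rectangle covers for DNNF are due to Bova {\it et al.}
\cite{bcms}. Removing a core of frequent values and covering the rest
by a random set is the method of Alweiss {\it et al.} \cite{alwz}, and
the proof of Lemma~\ref{fragment} is the counting argument of Park and
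Pham \cite{parkpham}. Partial orders with few closed sets but many
linear extensions also give space-time tradeoffs for permutation
problems \cite{kp,anw}.

\section{CONCLUSIONS}

We have shown that the choice of representatives changes the cost of
breaking wreath value symmetry. For fixed $p\geq3$, interleaved
precedence breaks all the symmetry, and we can enforce GAC on it in
$n\,2^{O(m^{1-1/(p-1)})}$ time. Assuming ETH, no propagator for wreath
value precedence is this fast. With enough variables, the power
$1-1/(p-1)$ is the best possible for chain encodings and for
decomposable circuits, whichever representatives are chosen.

Some questions remain. Our bounds differ by a factor of $\log m$ in the
exponent, and we do not know which is nearer the truth. Our lower bound
does not cover arbitrary propagators. Could an algorithm based on
matchings or flows enforce GAC on some exact constraint in polynomial
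time? Finally, our results are asymptotic and we have run no
experiments. It would be useful to know how many blocks are needed
before interleaving pays off in a solver.

\end{document}
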